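\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\def\FF{\mathcal{F}}
\def\GG{\mathcal{G}}
\def\RR{\mathcal{R}}
\def\MM{\mathcal{M}}
\def\e{\varepsilon}
\def\one{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[Superregular fields, hyperuniformity, and privacy]{Superregular Fields, Hyperuniformity, and the Price of Pure Privacy}
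\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Random variables are superregular if their joint law is as insensitive to local changes as the law of independent Laplacian variables. They are the noise of pure differential privacy, and Boedihardjo, Strohmer and Vershynin showed that they can cancel far better than independent variables. We find the limit of this cancellation. The spectral density $s$ of any stationary superregular field satisfies $s^{-1/2}\in L^{2,1}$, a Lorentz space, and every radially monotone density with this property is attained up to a constant factor. This parallels Kolmogorov's interpolation theorem, where the condition is $s^{-1/2}\in L^2$. We deduce an integral test for infinite superregular random walks, and another for point processes that are locally almost Poisson; in dimension two and higher, such processes can have the smallest possible order of number variance. We also obtain a lower bound for pure differential privacy in terms of singular values, which gives the optimal error for all low-pass filters. The proof reveals the variables in a tournament that favors the most biased ones, and it needs no geometric structure.
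\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

Noise that protects privacy has two conflicting tasks. It must hide a change at any single location, and it must cancel in the aggregates that an analyst wants to compute. Independent noise does the first task well and the second poorly.

In their construction of private measures, Boedihardjo, Strohmer and Vershynin \cite{BSV} isolated this conflict as a problem in probability. They found random variables $Z_1,\ldots,Z_n$ whose joint log-density is $1$-Lipschitz in the $\ell^1$ norm, as it is for independent Laplacians, but whose partial sums have variance $O(\log^3 n)$. They called the result a \emph{superregular random walk}, and suggested that it could matter outside privacy.

Partial sums are only one pattern of cancellation. Other queries call for other patterns, and so does the study of hyperuniform particle systems. This leads to a general question: \emph{which cancellations are compatible with superregularity?} We answer it in terms of the spectrum.

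\subsection{A spectral criterion}

A stationary field on $\Z^d$ cancels at the frequencies where its spectral density $s$ is small. By a theorem of Kolmogorov \cite{Kolmogorov}, the value at one site cannot be recovered linearly from the other values if and only if $s^{-1/2}\in L^2$. Superregularity asks for more: the other values must have a \emph{bounded} influence, whatever they are. Our main result, Theorem~\ref{thm: criterion}, shows that this replaces $L^2$ by the smaller Lorentz space $L^{2,1}$. Every stationary superregular field satisfies
\begin{equation}\label{eq: intro}
\|s^{-1/2}\|_{2,1}=\int_0^\infty \big|\{s^{-1/2}>t\}\big|^{1/2}\,dt\le C
\end{equation}
with an absolute constant $C$. Nothing is assumed about the shape of $s$. Conversely, every radially nondecreasing $s$ for which the integral is finite is, up to a constant factor, the spectral density of a superregular field. Thus \eqref{eq: intro} is the exact restriction on the distribution of the small values of $s$.

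Behind \eqref{eq: intro} is an inequality for finitely many random signs (Theorem~\ref{thm: master}). It says that each range of the spectrum forces a certain bias on the signs, and that these biases can be made to add up. A second moment computation adds only their squares.

\subsection{Random walks and point processes}

The walk of \cite{BSV} depends on the horizon $n$. Theorem~\ref{thm: walk} describes what is possible for an infinite walk with stationary superregular steps. For nondecreasing $v$, one can have $\Var(Z_1+\cdots+Z_n)=O(v(n))$ if and only if
$$
\sum_{n\ge2}\frac1n\sqrt{\frac{\log n}{v(n)}}<\infty .
$$
In particular, $\log^3n\,(\log\log n)^p$ is attainable exactly when $p>2$.

For a point process on $\R^d$, the natural form of superregularity is that the intensity at a location, conditioned on the whole configuration elsewhere, always lies between $e^{-\e}$ and $e^{\e}$. For $\e=0$ this characterizes the Poisson process, whose smooth linear statistics at scale $R$ have variance of order $R^d$. Theorem~\ref{thm: points} shows that for any $\e>0$ and in any dimension, this variance can be made $O(v(R))$ if and only if
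$$
\int_1^\infty\frac{dR}{R\sqrt{v(R)}}<\infty .
$$
It follows that for $d\ge2$ such a process can have variance $O(R^{d-1})$ for the number of points in a ball of radius $R$. No stationary point process has a smaller order \cite{Beck}.

\subsection{Private queries and private measures}

Let a matrix of linear queries have $n$ columns, singular values $\sigma_1\ge\cdots\ge\sigma_n$, and delocalized right singular vectors. Every convolution on a finite abelian group is an example. Theorem~\ref{thm: queries} shows that any $\e$-differentially private algorithm has total squared error at least of order
\begin{equation}\label{eq: intro queries}
\frac1{\e^2n}\Big(\sum_{m=1}^n\sigma_m^{2/3}m^{-1/3}\Big)^3,
\end{equation}
and that this is the optimal error for all low-pass filters.

We also return to private measures. In the plane, the error of an $\alpha$-metrically private measure on the \emph{worst} Lipschitz statistic is at least of order $\alpha^{-1/2}$ \cite{BSV}. Theorem~\ref{thm: plane} shows that one private signed measure answers \emph{each fixed} Lipschitz statistic with error of order $\alpha^{-1}\log\alpha$, although the statistic is not known to the algorithm. The logarithm is necessary.

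\subsection{Comparison to existing work}

The closest results concern private partial sums. Here the binary tree mechanism \cite{DNPR,CSS} has mean squared error $O(\log^3n)$, like the walk of \cite{BSV}. Its optimality was proved recently, for the maximal error by Bairaktari, Dahl and Larsen \cite{BDL}, and for both the maximal and the mean squared error by Harrison and Leeman \cite{HL}. Both proofs accumulate evidence along a tree of intervals, and the idea that privacy losses at different scales add up is theirs. The bound \eqref{eq: intro queries} recovers the $\log^3n$ bound of \cite{HL} for pure privacy and shows that the tree is inessential. The same bound holds for any matrix with the same singular values and delocalized singular vectors. Unlike those papers, we do not treat approximate privacy.

For approximate privacy, the analogue of \eqref{eq: intro queries} is governed by $(\sum_m\sigma_m)^2$; see \cite{LM,FMN,HUU}. That quantity corresponds to Kolmogorov's $L^2$ condition. The volume bounds of Hardt and Talwar \cite{HT} for pure privacy use one scale at a time. They can exceed \eqref{eq: intro queries}, and we claim neither that \eqref{eq: intro queries} is attained for all matrices nor that \eqref{eq: intro} is sufficient without monotonicity.

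For point processes, small variance of linear statistics implies rigidity \cite{GP}, and Kolmogorov's theorem gives the criterion for linear rigidity \cite{BDQ}; see the survey \cite{LR}. Superregularity is a uniform version of the insertion and deletion tolerance of Holroyd and Soo \cite{HS}. Peres and Sly \cite{PS} showed that perturbed lattices can be tolerant, in the sense of absolute continuity. On the other side, Gibbs processes with short-range interactions are not hyperuniform \cite{DF}. Theorem~\ref{thm: points} shows that bounds on the conditional intensity alone, however tight, cannot give such a conclusion.

Several tools are borrowed. Our lattice construction is that of \cite{BSV}, with smooth filters and level-dependent weights. The point process combines multiscale feedback, as in \cite{DFGR}, with matching of polynomial moments, as in \cite{GJT}. Revealing a random set of coordinates is a standard device \cite{Montanari,RT}. The observation that private bits remain unpredictable given the output and the other bits is from \cite{MMPRTV}.

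\subsection{The architecture of the paper}

Section~\ref{s: background} collects definitions and standard facts. In Section~\ref{s: master} we prove the \emph{master inequality} (Theorem~\ref{thm: master}). Section~\ref{s: field} contains the \emph{spectral criterion} (Theorem~\ref{thm: criterion}) and the test for \emph{infinite random walks} (Theorem~\ref{thm: walk}). Section~\ref{s: points} treats \emph{point processes} (Theorem~\ref{thm: points}). In Section~\ref{s: privacy} we turn to \emph{private queries} (Theorem~\ref{thm: queries}) and \emph{private measures} (Theorem~\ref{thm: plane}).

\section{Background and Notation}\label{s: background}

We write $|k|$ for the $\ell^\infty$ norm of a frequency, $|E|$ for the measure of a set, and $e_k(x)=e^{2\pi i\ip kx}$. The torus $\T^d$ is identified with $[-1/2,1/2)^d$. A standard Laplacian variable has density $e^{-|t|}/2$ and variance $2$. The positive constants $c,C$ may change from line to line.

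\subsection{Superregularity and privacy}

\begin{definition}[Superregular field]
A random field $Z=(Z_x)_{x\in\Z^d}$ is superregular if
$$
\P\{Z+v\in E\}\le e^{\|v\|_1}\,\P\{Z\in E\}
$$
for all measurable $E$ and all finitely supported $v:\Z^d\to\R$.
\end{definition}

Equivalently, every finite marginal has a density $e^{-V}$ with $V$ $1$-Lipschitz in the $\ell^1$ norm. This is the regularity property of \cite{BSV}.

\begin{definition}[Superregular point process]
A simple point process $\Xi$ on $\R^d$ is $\e$-superregular if, for all measurable $F\ge0$,
\begin{equation}\label{eq: GNZ}
e^{-\e}\E\int F(x,\Xi)\,dx\le\E\sum_{x\in\Xi}F(x,\Xi\setminus\{x\})\le e^{\e}\E\int F(x,\Xi)\,dx .
\end{equation}
\end{definition}

In other words, the Papangelou conditional intensity lies in $[e^{-\e},e^\e]$. For $\e=0$, \eqref{eq: GNZ} is Mecke's formula for the Poisson process \cite[Chapter~4]{LP}. It suffices to check \eqref{eq: GNZ} for bounded $F$ that vanish for $x$ outside a bounded set and depend only on the points in a bounded set.

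A randomized algorithm $\MM$ on histograms $h\in\Z_{\ge0}^n$ is \emph{$\e$-differentially private} if $\P\{\MM(h)\in E\}\le e^{\e\|h-h'\|_1}\P\{\MM(h')\in E\}$ for all $h,h',E$. An algorithm on probability measures is \emph{$\alpha$-metrically private} \cite{BSV} if the same holds with the exponent $\alpha\|\mu-\mu'\|_{\mathrm{TV}}$.

\subsection{The Lorentz norm}

Let $f\ge0$ be a function on a probability space, with nonincreasing rearrangement $f^*$. Then
\begin{equation}\label{eq: lorentz}
\|f\|_{2,1}:=\int_0^\infty|\{f>t\}|^{1/2}dt=\frac12\int_0^1\frac{f^*(u)}{\sqrt u}\,du\asymp\sum_{j\ge1}2^{-j/2}f^*(2^{-j}).
\end{equation}
Splitting the first integral dyadically gives, for any $s\ge0$ and $\kappa>0$,
\begin{equation}\label{eq: dyadic}
\|s^{-1/2}\|_{2,1}\le\kappa^{-1/2}\Big(1+\sum_{j\ge0}2^j\,\big|\{s\le\kappa4^{-j}\}\big|^{1/2}\Big).
\end{equation}

\subsection{Spectral measures}

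Write $Z(f)=\sum_xf(x)Z_x$ for a field and $\Xi(f)=\sum_{x\in\Xi}f(x)$ for a point process. A stationary square-integrable field has a spectral measure $\varsigma$ on $\T^d$, defined by $\Var Z(f)=\int|\hat f|^2d\varsigma$. The same formula defines the spectral measure of a stationary, locally square-integrable point process. That measure lives on $\R^d$ and has uniformly bounded mass on unit cubes \cite{LR}. In both cases, $s$ denotes the density of the absolutely continuous part of $\varsigma$ on $[-1/2,1/2)^d$.

Let $B_r=[0,r)^d$. The function $k\mapsto r^{-d}\Var Z(\one_{B_r}e_k)$ is the convolution of $\varsigma$ with a Fej\'er kernel, so it converges vaguely to $\varsigma$. Hence, for compact $E$,
\begin{equation}\label{eq: fejer}
\limsup_{r\to\infty}\ r^{-d}\int_E\Var Z(\one_{B_r}e_k)\,dk\le\varsigma(E),
\end{equation}
and likewise for $\Xi$.

\begin{lemma}[Test sets]\label{lem: test sets}
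Let $\kappa>0$. Assume that $\sum_j2^j|E_j|^{1/2}\le C$ for all finite families of compact sets $[-1/2,1/2)^d\supset E_0\supset\cdots\supset E_J$ with $\varsigma(E_j)\le\kappa4^{-j}|E_j|$. Then $\|s^{-1/2}\|_{2,1}\le\kappa^{-1/2}(1+C)$.
\end{lemma}

\begin{proof}
Remove from $\{s\le\kappa4^{-j}\}$ a null set that carries the singular part of $\varsigma$, and approximate the rest from inside by a compact set $E'_j$. Apply the assumption to $E_j=E_j'\cup\cdots\cup E_J'$ and use \eqref{eq: dyadic}.
\end{proof}

\subsection{Two inequalities for random signs}

Let $\eta=(\eta_x)$ be independent uniform signs, and let $\eta^y$ be $\eta$ with the sign at $y$ flipped. The Efron--Stein inequality states that
\begin{equation}\label{eq: ES}
\Var f(\eta)\le\frac14\sum_y\E\big(f(\eta)-f(\eta^y)\big)^2 .
\end{equation}
We use the contraction principle in the form of \cite[Lemma~5]{MZ}. If the functions $\varphi_x:\R\to\R$ are $L$-Lipschitz, and $u_x$ and $b$ are arbitrary real functions of a parameter $v$, then
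\begin{equation}\label{eq: contraction}
\E\sup_v\Big[\sum_x\eta_x\varphi_x(u_x(v))+b(v)\Big]\le\E\sup_v\Big[L\sum_x\eta_xu_x(v)+b(v)\Big].
\end{equation}

\section{A master inequality}\label{s: master}

All our lower bounds come from the following result. In the first reading, one may take the side information $\GG$ to be trivial, $A=\Lambda$, and $P_j$ to be the projection onto the frequencies where the spectrum of $Z$ is below $\kappa4^{-j}$.

\begin{theorem}[A master inequality]\label{thm: master}
For every $\gamma\in(0,1)$ there exist $\kappa,C>0$ with the following property. Let $\Lambda$ be a set of $n$ sites, $\GG$ a $\sigma$-algebra, and $A\subset\Lambda$ a $\GG$-measurable set. Let $Z\in\R^\Lambda$ be a random vector with entries $\pm1$ on $A$ and $0$ elsewhere, such that
\begin{equation}\label{eq: bias}
\big|\E[Z_x\mid\GG,(Z_y)_{y\ne x}]\big|\le\beta\le1-\gamma\quad\text{for all }x .
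\end{equation}
Let $1\ge\nu_0\ge\cdots\ge\nu_J\ge0$, and let $0\preceq P_j\preceq I$ be $\GG$-measurable real symmetric matrices that vanish outside $A\times A$ and have the following two properties.
\begin{enumerate}
\item[(i)] (Delocalization): $P_j(x,x)\le\nu_j$ for all $x$, and $\E\tr P_j\ge\gamma\nu_jn$.
\item[(ii)] (Cancellation): $\E\tr\big(P_j\Cov(Z\mid\GG)\big)\le\kappa4^{-j}\nu_jn$.
\end{enumerate}
Then
$$
\sum_{j=0}^J2^j\sqrt{\nu_j}\le C\beta .
$$
\end{theorem}

\subsection{Heuristics}

Put $\theta_j=2^j\sqrt{\nu_j}$. Suppose for a moment that $P_j$ averages over blocks of $1/\nu_j$ sites, and that all but a fraction $4^{-j}$ of the signs have been revealed. Each block has about $\theta_j^{-2}$ hidden signs, and by (ii) their sum is almost known. If we reveal half of them, the conditional means of the others move up or down by about $\theta_j$.

Now hold a tournament. Sites whose means went up get a better chance to stay hidden, and the rest are revealed. After all rounds, the survivors have gained a bias of order $\sum_j\theta_j$. Since we never looked at their signs, \eqref{eq: bias} bounds this gain by $2\beta$.

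There are two difficulties. A general $P_j$ has no blocks, so we need a different way to pick the winners of a round. Also, the survivors must stay spread out, or else the average bound (ii) says nothing about them.

\subsection{One round}

\begin{lemma}[Selection]\label{lem: round}
Let $Z\in\{\pm1\}^A$ satisfy $|\E Z_x|\le1-\gamma$ for all $x$, and put $X=Z-\E Z$. Let $0<\theta\le1$, and let $0\preceq Q\preceq I$ satisfy $Q_{xx}\le\theta^2$ for all $x$. Let $H\subset A$ be a uniformly random subset, independent of $Z$. There exists a vector $w\in[0,4]^A$ that depends only on $H$ and $(Z_x)_{x\notin H}$, vanishes outside $H$, satisfies $\E w_x=1$ for all $x$, and has the following two properties.
\begin{enumerate}
\item[(i)] (Gain): $\E\ip wX\ge\theta^{-1}\big(c\gamma\tr Q-C\gamma^{-1}\E\ip{QX}X\big)$.
\item[(ii)] (Spread): for every positive semidefinite matrix $K$ with nonnegative entries,
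$$
\tr(K\Cov w)\le C\theta^{-2}\tr K+C\theta^2\ip{K\one}\one .
$$
\end{enumerate}
Here $c$ and $C$ are absolute constants.
\end{lemma}

\begin{proof}
\emph{Step 1: the weights.} Products of vectors are taken entrywise. Let $\eta=\one-2\one_H$ and $\zeta=\eta Z$. Each of $\eta$ and $\zeta$ is a vector of uniform signs independent of $Z$, and $\one_H=(\one-\zeta Z)/2$. Let $\RR$ be generated by $H$ and the signs outside $H$. The vector $\zeta+Z=2Z\one_{A\setminus H}$ is $\RR$-measurable, hence so is $\zeta+X$. Define
$$
F_x(v)=\tanh\big((Qv)_x/\theta\big),\qquad\bar F(v)=\E_\zeta F(\zeta+v),\qquad g=\one_H\big(\bar F(X)-F(\zeta+X)\big),
$$
and set
$$
h=\E[g\mid\RR],\qquad w=\one_H(2-\E h)+h/2 .
$$
Since $|h_x|\le2\one_H(x)$, we have $|\E h_x|\le1$ and $0\le w_x\le4$. Clearly $\E w_x=1$. Since $H$ is independent of the centered vector $X$,
\begin{equation}\label{eq: split}
2\E\ip wX=\E\ip hX=\E\ip gX+\E\ip{\one_Hf}X,
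\end{equation}
where $f=\E[\bar F(X)\mid\RR]-\bar F(X)$. Write $T=\tr Q$ and $U=\E\ip{QX}X$. We will often use that
\begin{equation}\label{eq: rows}
\sum_yQ_{xy}^2=(Q^2)_{xx}\le Q_{xx}\le\theta^2 .
\end{equation}

\emph{Step 2: the main term.} We have
\begin{equation}\label{eq: r}
\E[g_x\mid Z]=\tfrac12Z_xr_x,\quad\text{where }r_x=\E\big[\zeta_xF_x(\zeta+X)\mid Z\big].
\end{equation}
Put $\delta=Q_{xx}/\theta\le\theta$ and $a=\theta^{-1}\big(\sum_{y\ne x}Q_{xy}\zeta_y+(QX)_x\big)$. Then
$$
r_x=\tfrac12\E\big[\tanh(a+\delta)-\tanh(a-\delta)\mid Z\big]\in[0,\theta].
$$
If $|(QX)_x|\le\theta$, then \eqref{eq: rows} and Chebyshev's inequality give $|a|\le3$ with conditional probability at least $3/4$. In this case $r_x\ge c_0\delta$, where $c_0=\frac34\tanh'(4)$. The sum of $Q_{xx}$ over the remaining sites is at most $\|QX\|_2^2\le\ip{QX}X$. Since $X_xZ_x\ge\gamma$, it follows that
\begin{equation}\label{eq: main term}
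\E\ip gX\ge\frac{c_0\gamma}{2\theta}(T-U).
\end{equation}

\emph{Step 3: the error term.} The vector $\one_{A\setminus H}X$ is $\RR$-measurable, so it is uncorrelated with $f$. Use $\one_H=\one_{A\setminus H}-\eta$ and then the independence of $\eta$ and $X$ to get
$$
\E\ip{\one_Hf}X=-\E\ip{\eta X}f=-\E\ip{\eta X}{\bar F(X')},
$$
where $X'$ is a conditionally independent copy of $X$ given $\RR$. It has the same law as $X$, so for any $t>0$,
$$
\E\ip{\eta X}{\bar F(X')}\le tU+\E\sup_v\big[\ip{\eta X}{\bar F(v)}-t\ip{Qv}v\big].
$$
Condition on $Z$. Then $X_x\bar F_x(v)$ is a $(2/\theta)$-Lipschitz function of $(Qv)_x$. By \eqref{eq: contraction}, the expected supremum is at most
$$
\E\sup_v\Big[\frac2\theta\ip\eta{Qv}-t\ip{Qv}v\Big]=\frac{\E\ip{Q\eta}\eta}{t\theta^2}=\frac T{t\theta^2}.
$$
Take $t=4/(c_0\gamma\theta)$. Together with \eqref{eq: split} and \eqref{eq: main term}, this proves (i).

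\emph{Step 4: the covariance.} The coordinates of $\one_H(2-\E h)$ are independent and bounded, and $\Cov h\preceq\Cov g$. Therefore
$$
\Cov w\preceq CI+\E\Cov(g\mid Z)+\Cov\E[g\mid Z].
$$
By \eqref{eq: r}, the entries of the last matrix are bounded by $\theta^2$. It thus contributes at most $\theta^2\ip{K\one}\one$ to (ii). It remains to show that $\Cov(g\mid Z)\preceq C\theta^{-2}I$.

Fix $Z$ and a vector $v$. Flipping $\zeta_y$ changes $\one_H(y)$, and moves the argument of $\tanh$ in $F_x$ by $\pm2Q_{xy}/\theta$, with the same sign for all $x$. By Taylor's formula and $|\tanh''|\le1$, the change in $\ip vg$ is at most
$$
2|v_y|+\frac2\theta|(Qu)_y|+\frac2{\theta^2}\sum_xQ_{xy}^2|v_x| .
$$
Here $u_x=v_x\one_H(x)\tanh'\big((Q(\zeta+X))_x/\theta\big)$ does not depend on $y$, and $\|u\|_2\le\|v\|_2$. By \eqref{eq: rows}, the matrix $(Q_{xy}^2)$ has norm at most $\theta^2$. So the displayed vector has $\ell^2$ norm at most $6\|v\|_2/\theta$, and \eqref{eq: ES} completes the proof.
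\end{proof}

\subsection{Formal construction}

We turn to the proof of Theorem~\ref{thm: master}. Constants may now depend on $\gamma$. We first work under the extra assumptions
\begin{equation}\label{eq: extra}
\sum_j\theta_j^2\le1,\qquad\theta_i\le(3/2)^{i-j}\theta_j\quad\text{whenever }j<i\text{ and }\theta_j>0,
\end{equation}
without using the monotonicity of $\nu_j$.

We define sets $A_j$ of hidden sites and $\sigma$-algebras $\FF_j$, starting from $A_0=A$ and $\FF_0=\GG$. Let $\bar P_j$ be the restriction of $4^jP_j$ to $A_j\times A_j$. Obtain $Q_j$ from $\bar P_j$ by replacing each eigenvalue $t$ with $\min(t,1)$. Then $Q_j\preceq\bar P_j$, so $Q_j(x,x)\le\theta_j^2$. Round $j$ has two stages.
\begin{enumerate}
\item[(a)] Apply Lemma~\ref{lem: round} to the conditional law of $(Z_x)_{x\in A_j}$ given $\FF_j$, with $Q_j$ and $\theta_j$. That is, choose $H\subset A_j$, reveal the signs outside $H$, and compute $w$. If $\theta_j=0$, take $w=2\one_H$ instead.
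\item[(b)] Put each $x\in A_j$ into $A_{j+1}$ with probability $w_x/4$, using independent coins. Reveal all signs outside $A_{j+1}$.
\end{enumerate}
Let $\FF_{j+1}$ be generated by $\FF_j$, $H$, the coins and the revealed signs.

We must check that the lemma applies. On the event $\{x\in A_j\}$, the procedure has not read $Z_x$. So the intersection of this event with any event in $\FF_j$ is determined by $\GG$, the other signs and the auxiliary randomness. The latter is independent of $(Z,\GG)$, and \eqref{eq: bias} gives
\begin{equation}\label{eq: survivors}
|\E[Z_x\mid\FF_j]|\le\beta\quad\text{on }\{x\in A_j\}.
\end{equation}

Since $\E[w_x\mid\FF_j]=1$ on $A_j$, the vectors $W_j=4^j\one_{A_j}$ form a martingale. In particular, $A_j$ has at most $4^{-j}n$ elements in expectation.

\subsection{The survivors stay spread out}

We claim that whenever $\theta_i>0$,
\begin{equation}\label{eq: trace}
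\E\tr Q_i\ge c\,\nu_in .
\end{equation}
Let $K(x,y)=P_i(x,y)^2$. This matrix is positive semidefinite by Schur's product theorem. Put $m_j=\E\ip{KW_j}{W_j}$. Then $m_0=\E\tr P_i^2\le\nu_in$ and $m_i=\E\tr\bar P_i^2$.

The increment $W_{j+1}-W_j$ is the sum of $4^j(w-\one_{A_j})$ and the noise from the coins. Both are martingale differences. The second has conditionally independent coordinates, bounded by $4^{j+1}$ and supported on $A_j$. The expected trace of $K$ on $A_j$ is at most $\nu_i^24^{-j}n$. Thus Lemma~\ref{lem: round}(ii) gives, for $j<i$ with $\theta_j>0$,
$$
m_{j+1}\le(1+C\theta_j^2)m_j+C\theta_j^{-2}4^j\nu_i^2n\le(1+C\theta_j^2)m_j+C(9/16)^{i-j}\nu_in .
$$
The last step uses $\nu_i=4^{-i}\theta_i^2$ and \eqref{eq: extra}. If $\theta_j=0$, then $m_{j+1}\le m_j+C4^j\nu_i^2n$, and the final bound still holds. Since $\sum_j\theta_j^2\le1$, iteration yields $\E\tr\bar P_i^2\le C\nu_in$.

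By the martingale property, $\E\tr\bar P_i=\E\tr P_i\ge\gamma\nu_in$. Now \eqref{eq: trace} follows from the inequality $\min(t,1)\ge t/L-t^2/L^2$, used with a large constant $L\ge1$.

\subsection{The bias accumulates}

Let $X=Z-\E[Z\mid\FF_j]$, a vector supported on $A_j$. Conditioning reduces the expected covariance, so assumption (ii) gives
$$
\E\ip{Q_jX}X\le4^j\E\tr\big(P_j\Cov(Z\mid\FF_j)\big)\le\kappa\nu_jn .
$$
Choose $\kappa$ small enough. For $\theta_j>0$, Lemma~\ref{lem: round}(i) and \eqref{eq: trace} then imply
$$
\E\ip{W_{j+1}-W_j}Z=4^j\E\ip wX\ge c\,4^j\theta_j^{-1}\nu_jn=c\,\theta_jn .
$$
For $\theta_j=0$ the left side vanishes. On the other hand, \eqref{eq: survivors} gives $|\E\ip{W_j}Z|\le\beta n$ for all $j\le J+1$. Summing over the rounds, we obtain $\sum_j\theta_j\le C\beta$.

\subsection{Removing the extra assumptions}

Properties (i) and (ii) survive if $P_j$ and $\nu_j$ are multiplied by the same number in $[0,1]$. So we are free to decrease any $\theta_j$. Put
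$$
S=\sum_j\min(\theta_j,1),\qquad\theta_j'=\frac{\min(\theta_j,1)}{\sqrt{\max(S,1)}} .
$$
Then $\sum_j(\theta_j')^2\le1$. Call $j$ active if $\theta'_i\le(3/2)^{i-j}\theta'_j$ for all $i>j$. For any $j$, an index $i\ge j$ that maximizes $(2/3)^i\theta_i'$ is active and satisfies $\theta'_j\le(2/3)^{i-j}\theta'_i$. Hence the active indices carry at least a third of $\sum_j\theta_j'$. Setting the other $\theta'_j$ to zero enforces \eqref{eq: extra}. We conclude that $\min(S,\sqrt S)\le C\beta$, and so $S\le C\beta$.

Finally, suppose that $\theta_j\ge2^r$ for an integer $r\ge0$. Since $\nu_j\le1$, we have $r\le j$. Monotonicity of $\nu_j$ gives $\theta_{j-r},\ldots,\theta_j\ge1$, so $r+1\le S$. Thus all $\theta_j\le2^S$, and $\sum_j\theta_j\le2^SS\le C\beta$. This proves Theorem~\ref{thm: master}. \qed

\begin{corollary}[Variances in a delocalized basis]\label{cor: basis}
Let $Z\in\{\pm1\}^n$ satisfy \eqref{eq: bias} with $\beta=4/5$. Let $v_1,\ldots,v_n$ be an orthonormal basis of $\mathbb C^n$ with entries bounded by $\sqrt{K/n}$. Let $\lambda_{(1)}\le\cdots\le\lambda_{(n)}$ be the numbers $\lambda_k=\E\Var(\ip Z{v_k}\mid\GG)$ in increasing order. Then
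$$
\sum_{m=1}^n\big(m\lambda_{(m)}\big)^{-1/2}\le C(K)\sqrt n .
$$
\end{corollary}

\begin{proof}
Take $\gamma=\min(1/5,1/K)$. Let $\nu_j$ be the fraction of indices with $\lambda_k\le\kappa4^{-j}$. Let $P_j$ be the real part of $K^{-1}\sum v_kv_k^*$, summed over these indices. Theorem~\ref{thm: master} and \eqref{eq: dyadic} give $\|\lambda^{-1/2}\|_{2,1}\le C(K)$ for the uniform measure on the indices. Now use \eqref{eq: lorentz}.
\end{proof}

\section{A superregular field}\label{s: field}

\subsection{Construction}

Fix a smooth even function $\chi:\R^d\to[0,1]$ that equals $1$ for $|k|\le1/4$ and $0$ for $|k|\ge1/2$. On $\T^d$, put $\chi_0=1$ and $\chi_j(k)=\chi(2^{j+1}k)$ for $j\ge1$. Define filters $g_j$ on $\Z^d$ by $\hat g_j=\chi_j-\chi_{j+1}$. Then $\hat g_j\ge0$, and $\sum_j\hat g_j(k)=1$ for $k\ne0$. Moreover,
\begin{equation}\label{eq: support}
\hat g_j(k)=0\quad\text{if }|k|\le2^{-j-4},\text{ or if }j\ge1\text{ and }|k|\ge2^{-j-2}.
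\end{equation}
On the finite torus $\Z_q^d$ with $q=2^L$, $L\ge1$, we use the same formulas at the frequencies in $q^{-1}\Z^d$. There we keep only the levels $j\le L$ and set $\hat g_L=\chi_L$, which is the indicator of the zero frequency.

\begin{proposition}[Multiscale Laplacian noise]\label{prop: noise}
Let $\theta_j>0$ be summable, with $2^{-jd}\theta_j^{-2}$ bounded. On $\Z^d$ or $\Z_q^d$, there exists a centered stationary field $Z$ with the following two properties.
\begin{enumerate}
\item[(i)] (Regularity): $\P\{Z+v\in E\}\le\exp\big(C_d\|v\|_1\sum_j\theta_j\big)\P\{Z\in E\}$ for all finitely supported $v$.
\item[(ii)] (Spectrum): the spectral measure of $Z$ has density $2\sum_j2^{-jd}\theta_j^{-2}\hat g_j^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Gamma_j$ be independent uniformly random cosets of $2^j\Z^d$. Let $L_{j,u}$ be independent standard Laplacians, and set
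$$
Z=\sum_j\theta_j^{-1}\sum_{u\in\Gamma_j}L_{j,u}\,g_j(\cdot-u).
$$
The levels are independent, and level $j$ has covariance $2\theta_j^{-2}2^{-jd}\sum_ug_j(x-u)g_j(y-u)$, where $u$ runs over all sites. This gives convergence of the series and (ii).

For $j\ge1$ and any site $x$, we have the sampling identity
$$
g_j(\cdot-x)=\sum_{u\in\Gamma_j}\check\chi\big(2^{-j}(u-x)\big)\,g_j(\cdot-u).
$$
Indeed, by Poisson summation, $\sum_{u\in\Gamma_j}\check\chi(2^{-j}(u-x))e_k(x-u)=1$ for $|k|\le2^{-j-2}$. On the finite torus, we periodize this identity. Its coefficients have $\ell^1$ norm at most $C_d$, since $\check\chi$ is a Schwartz function. For $j=0$ we simply have $x\in\Gamma_0$.

Now $\sum_jg_j(\cdot-x)=\one_{\{x\}}$. Hence, given the cosets, we can add $v$ to $Z$ by shifting the sequence $(L_{j,u})$ by a vector of $\ell^1$ norm at most $C_d\|v\|_1\sum_j\theta_j$. This proves (i).
\end{proof}

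\subsection{The spectral criterion}

\begin{theorem}[Spectra of superregular fields]\label{thm: criterion}
There is an absolute constant $C$, and for each $d$ a constant $c_d>0$, such that the following holds.
\begin{enumerate}
\item[(i)] (Necessity): every stationary, square-integrable, superregular field on $\Z^d$ satisfies $\|s^{-1/2}\|_{2,1}\le C$.
\item[(ii)] (Sufficiency): let $s(k)=\phi(|k|)$, where $\phi:(0,1/2]\to(0,\infty)$ is nondecreasing. If $\|s^{-1/2}\|_{2,1}\le c_d$, then $s(k)\,dk$ is the spectral measure of a stationary superregular field.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\Lambda=B_r\cap\Z^d$. Let $R\in\{\pm1\}^\Lambda$ be uniform and independent of the field $Z$, and let $\GG$ be generated by $(Z_x+R_x)_{x\in\Lambda}$. Flipping one sign changes the law of this observation by a factor of at most $e^2$. By Bayes' rule, $R$ satisfies \eqref{eq: bias} with $\beta=\tanh1<4/5$. Also,
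$$
\E\Cov(R\mid\GG)=\E\Cov(Z|_\Lambda\mid\GG)\preceq\Cov(Z|_\Lambda).
$$

Let $\kappa$ correspond to $\gamma=1/5$. Take nested compact sets with $\varsigma(E_j)\le\frac\kappa24^{-j}|E_j|$, and define
$$
P_j(x,y)=\operatorname{Re}\int_{E_j}e_k(x-y)\,dk,\qquad x,y\in\Lambda .
$$
By Parseval's identity, $0\preceq P_j\preceq I$. The diagonal entries equal $\nu_j=|E_j|$. By \eqref{eq: fejer}, the cancellation assumption holds for $R$ when $r$ is large. Theorem~\ref{thm: master} and Lemma~\ref{lem: test sets} complete the proof.

(ii) Apply Proposition~\ref{prop: noise} with $\theta_j^2=2\cdot2^{-jd}/\phi(2^{-j-4})$. The rearrangement of $s^{-1/2}$ is $\phi(u^{1/d}/2)^{-1/2}$, so $\sum_j\theta_j\le C_d\|s^{-1/2}\|_{2,1}$ by \eqref{eq: lorentz}. Hence the field is superregular if $c_d$ is small. By \eqref{eq: support}, its spectral density is at most $s$. Add an independent stationary Gaussian field with the missing density. This preserves superregularity.
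\end{proof}

\subsection{An infinite superregular random walk}

\begin{theorem}[An integral test for random walks]\label{thm: walk}
Let $v$ be positive and nondecreasing. A stationary superregular sequence with $\Var(Z_1+\cdots+Z_n)=O(v(n))$ exists if and only if
$$
\sum_{n\ge2}\frac1n\sqrt{\frac{\log n}{v(n)}}<\infty .
$$
\end{theorem}

\begin{proof}
Put $N_l=2^{2^l}$ and $v_l=v(N_l)$. By monotonicity, the series converges if and only if the numbers $b_l=2^{3l/2}v_l^{-1/2}$ are summable.

\emph{Necessity.} The variance of the $n$th partial sum is $\int\sin^2(\pi nk)\sin^{-2}(\pi k)\,d\varsigma$. For $1/N\le|k|\le1/2$, the average of $\sin^2(\pi nk)$ over $n\le N$ is at least $1/4$. Take $N=N_{l+1}$ and let $I_j=\{2^{-j-1}<|k|\le2^{-j}\}$. We get
$$
\sum_{2^l\le j<2^{l+1}}4^j\int_{I_j}s\le Cv_{l+1}.
$$
Apply Markov's inequality twice. For at least half of these $j$, we have $s\le C2^{-j-l}v_{l+1}$ on at least half of $I_j$. For such $j$, the function $f=s^{-1/2}$ satisfies $2^{-j/2}f^*(2^{-j-2})\ge c2^{l/2}v_{l+1}^{-1/2}$. Summing over $j$ and $l$ gives $\sum_{l\ge1}b_l\le C\|f\|_{2,1}$, which is finite by Theorem~\ref{thm: criterion}.

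\emph{Sufficiency.} The numbers $a_l=\sum_i2^{-|i-l|}b_i$ are summable, and satisfy $a_l\ge b_l$ and $1/2\le a_{l+1}/a_l\le2$. Put $\theta_0=a_0$, and $\theta_j=2^{-l}a_l$ for $2^l\le j<2^{l+1}$. A constant multiple of the field in Proposition~\ref{prop: noise} is then superregular. For $N_l\le n<N_{l+1}$, \eqref{eq: support} gives
$$
\Var(Z_1+\cdots+Z_n)\le C\sum_j\theta_j^{-2}\min(1,n^24^{-j})\le C\sum_{i\le l}\frac{8^i}{a_i^2}\le C\frac{8^l}{a_l^2}\le Cv(n).
$$
In the second step, the terms with $j\ge2^{l+1}$ contribute only $O(4^l/a_l^2)$.
\end{proof}

\section{A superregular point process}\label{s: points}

For $f\in C_c^\infty(\R^d)$ and $R\ge1$, write $f_R=f(\cdot/R)$.

\begin{theorem}[An integral test for point processes]\label{thm: points}
Let $d\ge1$ and $\e>0$, and let $v$ be positive and nondecreasing on $[1,\infty)$.
\begin{enumerate}
\item[(i)] (Necessity): every stationary $\e$-superregular point process satisfies $\|s^{-1/2}\|_{2,1}\le C(d,\e)$. If $\Var\Xi(f_R)=O(v(R))$ for one $f\in C_c^\infty$ with $\int f\ne0$, then
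\begin{equation}\label{eq: test}
\int_1^\infty\frac{dR}{R\sqrt{v(R)}}<\infty .
\end{equation}
\item[(ii)] (Sufficiency): if \eqref{eq: test} holds, then there exists a stationary $\e$-superregular point process with $\Var\Xi(f_R)=O(v(R))$ for every $f\in C_c^\infty$.
\end{enumerate}
\end{theorem}

\subsection{Necessity}

Divide $B_r$ into $n=r^d$ unit cells, and let $N_x$ be the number of points in cell $x$. By \eqref{eq: GNZ}, $(m+1)\P\{N_x=m+1\}\le e^\e\P\{N_x=m\}$. So $N_x$ has all moments, and $\P\{N_x=0\}\ge\exp(-e^\e)$.

Let $A=\{x:N_x\le1\}$, and put $Z_x=2N_x-1$ on $A$. For $x\in A$, let $U_x$ be the point of the cell if there is one, and an independent uniform point of the cell otherwise. Let $\GG$ be generated by $A$, the $U_x$, and the configuration outside the cells of $A$. Apply \eqref{eq: GNZ} to functions $F(y,\omega)$ supported on pairs where $y$ lies in cell $x$ and $\omega$ has no point there. This shows that the conditional odds of $Z_x$, given $\GG$ and the other signs, lie in $[e^{-\e},e^\e]$. Thus \eqref{eq: bias} holds with $\beta=\tanh(\e/2)$.

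For nested compact sets $E_j\subset[-1/2,1/2)^d$, put $\nu_j=|E_j|$ and
$$
P_j(x,y)=C_d^{-1}\operatorname{Re}\int_{E_j}e_k(U_x-U_y)\,dk,\qquad x,y\in A .
$$
Majorizing $\one_{E_j}$ by a Gaussian dominates this kernel by one with bounded row sums, because each cell contains at most one $U_x$. So $0\preceq P_j\preceq I$ for a suitable $C_d\ge1$. The delocalization assumption holds with some $\gamma=\gamma(d,\e)\le1-\beta$.

The sum $\sum_xZ_xe_k(U_x)$ differs from $2\,\Xi(\one_{B_r}e_k)$ by a $\GG$-measurable quantity. Hence
$$
\E\tr\big(P_j\Cov(Z\mid\GG)\big)\le4\int_{E_j}\Var\Xi(\one_{B_r}e_k)\,dk .
$$
If $\varsigma(E_j)\le\frac\kappa84^{-j}|E_j|$, then \eqref{eq: fejer} gives the cancellation assumption for large $r$. Theorem~\ref{thm: master} and Lemma~\ref{lem: test sets} now bound $\|s^{-1/2}\|_{2,1}$.

For the second claim, note that $\hat f(0)\ne0$ implies
\begin{equation}\label{eq: small balls}
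\varsigma\{|k|\le c/R\}\le CR^{-2d}\Var\Xi(f_R).
\end{equation}
So $s\le CR^{-d}v(R)$ on a set of measure $cR^{-d}$. Substituting this into the second integral in \eqref{eq: lorentz} yields \eqref{eq: test}.

\subsection{Construction}

We start with a Poisson process and add sparse Poisson layers. Each layer measures the current discrepancy at its own scale, with Laplacian noise, and adjusts its intensity to cancel it.

Assume \eqref{eq: test}. The numbers $b_j=\max_{0\le i\le j}0.9^{j-i}v(2^i)^{-1/2}$ are summable, and $0.9\,b_j\le b_{j+1}\le b_j$. For a large integer $j_0$ and $j\ge j_0$, put
$$
\theta_j=2^{-3j_0d/8}\,b_j/b_{j_0},\qquad n_j=\theta_j^{-2},\qquad\rho_j=2^{-jd}n_j .
$$
Then $n_j=O(v(2^j))$. Since $0.9\cdot2^{3/8}>1$ and $\rho_{j_0}=2^{-j_0d/4}$,
\begin{equation}\label{eq: small sums}
\sum_{j\ge j_0}\theta_j\to0\quad\text{and}\quad\sum_{j\ge j_0}\rho_j\to0\quad\text{as }j_0\to\infty .
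\end{equation}

Choose nested partitions of $\R^d$ into cubes of side $2^j$, at random and with a translation-invariant law. This will make the process stationary. All estimates below are conditional on the partitions and uniform in them.

For a cube $Q$, let $p_Q:Q\to\R^m$ list an orthonormal basis of the polynomials of degree at most $d$, for the uniform probability on $Q$. We obtain all these bases by rescaling one of them. For a signed measure $D$, put $D[Q]=\int_Qp_Q\,dD$. On $\R^m$ we use the norm
$$
\|y\|=\sup\big\{\ip ay:\ |\ip a{p_Q}|\le1\text{ on }Q\big\},
$$
which does not depend on $Q$. Thus $\|D[Q]\|$ is the largest integral of a polynomial bounded by $1$ on $Q$, and it is subadditive when $Q$ is split into subcubes. Fix $c_0>0$ such that $|\ip y{p_Q}|\le\|y\|/c_0$ on $Q$.

Let $\Xi_{j_0-1}$ be a Poisson process of intensity $\lambda_{j_0-1}=1$, and let $D_{j_0-1}=\Xi_{j_0-1}-dx$. For $j\ge j_0$ and each cube $Q$ of side $2^j$, put
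$$
Y_Q=D_{j-1}[Q]+L_Q/\theta_j,\qquad\bar Y_Q=Y_Q\min\big(1,c_0n_j/\|Y_Q\|\big),
$$
where all coordinates of all $L_Q$ are independent standard Laplacians. Given everything so far, let $\Xi_j$ be a Poisson process whose intensity on $Q$ is
$$
\lambda_j=\rho_j-2^{-jd}\ip{\bar Y_Q}{p_Q}\in[0,2\rho_j].
$$
Put $\Delta_j=\Xi_j-\rho_j\,dx$ and $D_j=D_{j-1}+\Delta_j$. Finally, let $\Xi$ be the union of all layers. Almost surely, only finitely many layers meet a given bounded set.

\subsection{Regularity}

Keep only the layers $j\le J$, and restrict to finitely many cubes of side $2^J$. The layers and the vectors $Y_Q$ have a joint density with respect to independent unit Poisson processes and Lebesgue measure. It is proportional to
$$
\prod_{j=j_0}^J\ \prod_{Q\text{ of side }2^j}\Big[\exp\Big(-\theta_j\big\|Y_Q-D_{j-1}[Q]\big\|_1-\int_Q\lambda_j\Big)\prod_{y\in\Xi_j\cap Q}\lambda_j(y)\Big].
$$
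Add a point $x$ to layer $l$, keeping all $Y_Q$ fixed. The intensities do not change, and at each later level one vector $D_{j-1}[Q]$ moves by $p_Q(x)$. So the density is multiplied by $\lambda_l(x)e^t$ with $|t|\le C\sum_j\theta_j$. Apply Mecke's formula in each layer and sum over $l$. Since $1\le\sum_l\lambda_l\le1+2\sum_j\rho_j$, we obtain \eqref{eq: GNZ} from \eqref{eq: small sums} when $j_0$ is large. Dominated convergence lets us pass to $J\to\infty$.

\subsection{Boundedness}

We first claim that for some $c_1>0$ and all cubes $Q$ of side $2^j$, $j\ge j_0$,
\begin{equation}\label{eq: exp moment}
\E\exp\big(c_1\theta_j\|D_j[Q]\|\big)\le4 .
\end{equation}
By orthonormality, $D_j[Q]=D_{j-1}[Q]-\bar Y_Q+\Pi_Q$, where $\Pi_Q=(\Xi_j-\lambda_j\,dx)[Q]$. Hence
$$
\|D_j[Q]\|\le\big(\|D_{j-1}[Q]\|-c_0n_j\big)_++2\|L_Q\|/\theta_j+\|\Pi_Q\| .
$$
Conditionally, $\Pi_Q$ is a centered Poisson sum of bounded vectors with total intensity at most $2\theta_j^{-2}$. So we can choose $c_1=c_1(d)$ such that $\exp(2c_1\|L_Q\|+c_1\theta_j\|\Pi_Q\|)$ has expectation at most $2$ given the earlier layers. The left side of \eqref{eq: exp moment} is then at most
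$$
2\big(1+e^{-c_0c_1/\theta_j}M\big),\qquad M=\E\exp\big(c_1\theta_j\|D_{j-1}[Q]\|\big).
$$
For $j=j_0$, the Poisson moment generating function gives $M\le C\exp(C\theta_j^22^{jd})=C\exp(C\theta_j^{-2/3})$. For $j>j_0$, the $2^d$ subcubes of $Q$ are independent up to level $j-1$, and $\theta_j\le\theta_{j-1}$. So $M\le4^{2^d}$ by induction. In both cases \eqref{eq: exp moment} follows if $j_0$ is large.

Fix such a $j_0$, and let constants depend on it and on $f$. Let $g$ be supported in a cube $Q$ of side $2^j$. By \eqref{eq: exp moment},
\begin{align}
\|D_j(g)\|_{L^2(\P)}&\le C\sqrt{n_j}\,\|g\|_\infty&&\text{if $g$ is a polynomial of degree $\le d$ on $Q$},\label{eq: poly}\\
\|\Delta_j(g)\|_{L^2(\P)}&\le C\sqrt{n_j}\,\Big(2^{-jd}\int g^2\Big)^{1/2}&&\text{for any $g$, if $j>j_0$}.\label{eq: layer}
\end{align}
For the second bound, use $\lambda_j\le2\rho_j$ and $\E\|\bar Y_Q\|^2\le Cn_j$.

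Let $2^J\le R<2^{J+1}$ with $J>j_0$. For $j\le J$, define $f^{(j)}$ on each cube of side $2^j$ as the Taylor polynomial of $f_R$ of degree $d$ at the center. It vanishes outside $C(R/2^j)^d$ cubes, and $|f_R-f^{(j)}|\le C(2^j/R)^{d+1}$. Telescoping $D_j(f_R-f^{(j)})$, we find
$$
D_J(f_R)=D_J(f^{(J)})+D_{j_0}(f_R-f^{(j_0)})+\sum_{j=j_0+1}^J\Big[D_{j-1}(f^{(j-1)}-f^{(j)})+\Delta_j(f_R-f^{(j)})\Big].
$$
Apply \eqref{eq: poly} and \eqref{eq: layer} cube by cube. The first term has $L^2$ norm at most $C\sqrt{n_J}$, the second at most $C$, and the $j$th summand at most $C\sqrt{n_j}\,2^j/R$. These add up to at most $C\sqrt{n_J}$.

For $j>J$, \eqref{eq: layer} gives $\|\Delta_j(f_R)\|_{L^2(\P)}\le C\sqrt{n_j}(R/2^j)^{d/2}$. Since $\sqrt{n_{j+1}/n_j}\le10/9<\sqrt2$, these terms also add up to at most $C\sqrt{n_J}$. Therefore $\Var\Xi(f_R)\le Cn_J\le Cv(R)$. The proof of Theorem~\ref{thm: points} is complete. \qed

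\begin{corollary}[Almost Poisson, yet maximally hyperuniform]
Let $d\ge2$ and $\e>0$. There exists a stationary $\e$-superregular point process for which the number of points in a ball of radius $R\ge1$ has variance $O(R^{d-1})$.
\end{corollary}

\begin{proof}
Take $v(R)=\log^3(2R)$. By \eqref{eq: small balls}, $\varsigma\{|k|\le t\}\le Ct^{2d}\log^3(1/t)$ for small $t$. Since $2d>d+1$, the integral $\int|k|^{-d-1}d\varsigma$ is finite. It remains to recall that the squared Fourier transform of the ball is at most $CR^{d-1}|k|^{-d-1}$.
\end{proof}

\section{Applications to privacy}\label{s: privacy}

\subsection{Linear queries}

For a real matrix $B$ with $n$ columns, let
$$
\err(B,\e)=\inf_\MM\sup_h\E\|\MM(h)-Bh\|_2^2,
$$
where the infimum is over $\e$-differentially private algorithms. Let $\sigma_1^2\ge\cdots\ge\sigma_n^2$ be the eigenvalues of $B^{\mathsf T}B$, and put
$$
\Phi(B)=\frac1n\Big(\sum_{m=1}^n\sigma_m^{2/3}m^{-1/3}\Big)^3 .
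$$
If $B$ is convolution with $a$ on $\Z_n$, its singular values are $|\hat a(k)|$ for integers $-n/2<k\le n/2$. Call the filter \emph{$K$-low-pass} if $|\hat a(k)|\le K\sigma_{|k|+1}$ for all $k$. This holds with $K=1$ if $|\hat a(k)|$ is nonincreasing in $|k|$.

\begin{theorem}[Pure privacy via singular values]\label{thm: queries}
Let $0<\e\le1$.
\begin{enumerate}
\item[(i)] (Lower bound): if $B^{\mathsf T}B$ has an orthonormal eigenbasis in $\mathbb C^n$ with entries bounded by $\sqrt{K/n}$, then $\err(B,\e)\ge c(K)\,\e^{-2}\Phi(B)$.
\item[(ii)] (Sharpness): if $n\ge2$ is a power of two and $B$ is a $K$-low-pass filter on $\Z_n$, then
$$
c\,\e^{-2}\Phi(B)\le\err(B,\e)\le CK^2\e^{-2}\Phi(B).
$$
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $Z$ be uniform in $\{\pm1\}^n$ and $b=\lceil1/\e\rceil$. Run $\MM$ on $h=b(\one+Z)/2$, and let $\GG$ be generated by the output. Since $\e b\le2$, \eqref{eq: bias} holds with $\beta=4/5$. Define $\lambda_k$ as in Corollary~\ref{cor: basis}, using the eigenbasis. The conditional mean minimizes the squared error, so by the rearrangement inequality,
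$$
\E\|\MM(h)-Bh\|_2^2\ge\frac{b^2}4\sum_k\sigma_k^2\lambda_k\ge\frac1{4\e^2}\sum_m\sigma_m^2\lambda_{(m)} .
$$
H\"older's inequality gives
$$
\sum_m\sigma_m^{2/3}m^{-1/3}\le\Big(\sum_m\sigma_m^2\lambda_{(m)}\Big)^{1/3}\Big(\sum_m(m\lambda_{(m)})^{-1/2}\Big)^{2/3},
$$
and Corollary~\ref{cor: basis} bounds the last factor by $C(K)n^{1/3}$.

(ii) The lower bound is (i) for the Fourier basis. For the upper bound, release $B(h+Z)$, with $Z$ from Proposition~\ref{prop: noise} and $\sum_j\theta_j=c\e$. Put $m_j=2^{-j}n$. By \eqref{eq: support}, $\hat g_j$ lives on at most $m_j$ frequencies, and on them $|\hat a|\le a_j:=K\sigma_{\lfloor m_j/16\rfloor+1}$. The error is therefore at most $\frac2n\sum_j(m_ja_j/\theta_j)^2$. Take $\theta_j$ proportional to $(m_ja_j)^{2/3}$, or negligibly small if $a_j=0$. The error is then at most
$$
\frac C{\e^2n}\Big(\sum_j(m_ja_j)^{2/3}\Big)^3\le CK^2\e^{-2}\Phi(B),
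$$
because the singular values are nonincreasing.
\end{proof}

For example, the matrix of partial sums has $\sigma_m\asymp n/m$ and sinusoidal singular vectors. So its error per query is at least $c\e^{-2}\log^3n$, as in \cite{HL}. The discounted sums $a(t)=(1-1/w)^t$, where $0\le t<n$ and $2\le w\le n$, have $\sigma_m\asymp\min(w,n/m)$. Their optimal error per query is of order $\e^{-2}\log^3w$. The lower bound remains true for any filter obtained from this one by rearranging its frequencies.

\subsection{A private measure in the plane}

Consider $\alpha$-metrically private algorithms that take a probability measure $\mu$ on the flat torus $\T^2$ and return a signed measure $\nu$. Put
$$
\mathcal E(\alpha)=\inf\ \sup_\mu\ \sup_f\Big(\E\Big|\int f\,d\nu-\int f\,d\mu\Big|^2\Big)^{1/2},
$$
where the infimum is over such algorithms and $f$ ranges over all $1$-Lipschitz functions. The supremum over $f$ is outside the expectation. Thus the statistic need not be known to the algorithm, but it may not be chosen by looking at $\nu$.

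\begin{theorem}[Each Lipschitz statistic in the plane]\label{thm: plane}
For all sufficiently large $\alpha$, we have $\mathcal E(\alpha)\asymp\alpha^{-1}\log\alpha$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Round $\mu$ to a grid of mesh $1/q$, where $q=2^L\asymp\alpha$. This changes $\int f\,d\mu$ by $O(1/q)$ and does not increase total variation distances. Add to the weights the field of Proposition~\ref{prop: noise} on $\Z_q^2$, with all $\theta_j$ equal to $\theta=c\alpha/(L+1)$. The result is $\alpha$-metrically private. Then subtract a constant from the weights to restore total mass one.

The remaining noise has no zero frequency, and by \eqref{eq: support} its spectral density is at most $C|k|^2\theta^{-2}$. By Parseval's identity, its integral against $f$ has variance at most $C\theta^{-2}\sum(f(x)-f(y))^2$, where the sum is over neighboring grid points. This sum is $O(1)$, so the error is $O(L/\alpha)$.

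\emph{Lower bound.} Consider an algorithm with error $\mathcal E$. Take a grid of $n=q^2$ points with $\alpha\le n\le4\alpha$, and uniform signs $Z$ on it. Let $\mu$ put mass $(1+Z_x)/(2n)$ at each grid point $x$, and all remaining mass at the origin. Let $\GG$ be generated by $\nu$ and by $\sum_xZ_x+2L_0$, where $L_0$ is an independent standard Laplacian. Flipping one sign changes the law of each observation by a factor of at most $e$. So \eqref{eq: bias} holds with $\beta=4/5$.

For $k\in\Z^2$, the integral $\int(e_k-1)\,d\mu$ equals $(Z(e_k)-Z(e_0))/(2n)$ up to a deterministic constant. The real and imaginary parts of $e_k$ are $C|k|$-Lipschitz. Hence
$$
\E\Var\big(Z(e_k)\mid\GG\big)\le C\big(1+|k|^2n^2\mathcal E^2\big).
$$
For the basis $e_k/\sqrt n$, this gives $\lambda_{(m)}\le Cm(1+n\mathcal E)^2/n$. Corollary~\ref{cor: basis} yields $\log n\le C(1+n\mathcal E)$, which completes the proof.
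\end{proof}

\end{document}
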